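\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\CADD}{\mathrm{CADD}}

\begin{document}

\title{The Sharp Worst-Case Inefficiency of EX-CUSUM\\ in Quickest Detection of an Exploding Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest detection of an exploding process, whose densities increase in likelihood ratio order after the change, is studied. The EX-CUSUM algorithm is known to be asymptotically optimal for each fixed process that satisfies regularity conditions. It is shown that this optimality is not uniform, even with an exactly calibrated threshold. At mean time to false alarm $\gamma$, the largest ratio of the EX-CUSUM delay to the minimax delay, over all exploding processes, is $(1+o(1))\log\gamma/\log\log\gamma$ under both Lorden's and Pollak's criteria. Over Gaussian mean shifts it is asymptotically half as large. The exact worst ratios are also found when the minimax delay is a given power of $\gamma$. In contrast, a sharp non-asymptotic lower bound shows that, for strictly increasing likelihood ratios, an ordinary CUSUM tuned to one of the post-change densities is within a factor $3.15$ of Lorden's optimum at every $\gamma>1$. In continuous time, one fixed increasing drift is constructed for which the EX-CUSUM delay is at least $\gamma-5$ for all $\gamma\ge7$, while the minimax delay is $o(\log\gamma)$.
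\end{abstract}

\section{Introduction}

In quickest change detection, observations arrive one at a time and their law changes at an unknown moment. An alarm should follow the change quickly, while the mean time to a false alarm must be at least a prescribed number $\gamma$. When the observations are independent and identically distributed (i.i.d.) on each side of the change, the cumulative sum (CUSUM) algorithm is exactly optimal for Lorden's criterion \cite{lorden,moustakides}. This holds for every $\gamma$, however weak the signal.

The signal from an approaching object starts weak and then grows. Brucks, Banerjee and Mishra \cite{bbm} modeled it as an \emph{exploding process} and proposed the EX-CUSUM algorithm, which compares the largest likelihood ratio over all candidate change points with a threshold. Under regularity conditions, they proved that for a fixed process its delay divided by the minimax delay tends to $1$ as $\gamma\to\infty$. First-order optimality for other evolving signals is proved in \cite{ykp,ltv}, and recently for predictive procedures in \cite{hlx}. These theorems also hold the model fixed.

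A designer is given the signal and $\gamma$ together, so a guarantee that holds for all signals at once, as in the i.i.d.\ case, would be more useful. In this paper, we determine how far the result of \cite{bbm} can be strengthened in that direction. We always choose the threshold to meet the false alarm constraint exactly. The losses below therefore do not come from a conservative threshold.

\begin{enumerate}
\item The worst ratio of the EX-CUSUM delay to the minimax delay is asymptotic to
\[
\frac{\log\gamma}{\log\log\gamma}\ \text{ over all exploding processes},\qquad
\frac{\log\gamma}{2\log\log\gamma}\ \text{ over Gaussian ones}.
\]
\item If the minimax delay tends to infinity and equals $\gamma^{\theta+o(1)}$ with $0\le\theta<1$, the worst limiting ratios for these two classes are exactly
\[
\Big\lfloor\frac1{1-\theta}\Big\rfloor+1
\qquad\text{and}\qquad
\frac{1+\sqrt{1-\theta^2}}{2(1-\theta)}.
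\]
In particular, a factor of $2$ can be lost even when the minimax delay is $\gamma^{o(1)}$.
\item We give a sharp non-asymptotic lower bound on Lorden's delay, with no moment or growth conditions. For strictly increasing likelihood ratios, it implies that a suitably tuned ordinary CUSUM never loses more than a factor of $3.15$.
\item In continuous time, there is a single rapidly growing drift for which EX-CUSUM is essentially no faster than a rule that ignores the data.
\end{enumerate}

Items 1 and 2 are Theorems~\ref{thm:main} and~\ref{thm:gauss}, and hold for both Lorden's and Pollak's criteria. Their extremal processes depend on $\gamma$, and each satisfies all the hypotheses of \cite{bbm}. Item 3 is proved in Section~\ref{sec:lower} and item 4 in Section~\ref{sec:ct}.

\subsection{The Source of the Loss}
Our examples have a long, faint first stage and a strong second stage. A good rule stops during the first stage. EX-CUSUM also keeps candidate change points old enough to be in the second stage. Their likelihood ratios fluctuate quickly and cause frequent false alarms. The common threshold must then be raised, and this delays detection in the first stage.

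A related effect is known in fixed-sample testing, where the maximum likelihood ratio over intervals of unknown length is dominated by the shortest intervals \cite{ds,cw}. Here the signal is completely known, and the competing time scales belong to different ages of the same signal.

\section{Model and Problem Formulation}

\subsection{Data Model}
For positive densities $f,f'$ on a common interval, write $f\prec f'$ if $f'/f$ is nondecreasing. This monotone likelihood ratio order implies stochastic dominance.

\begin{definition}[\cite{bbm}]
An \emph{exploding model}, or simply a \emph{model}, is a sequence of positive densities $g\prec f_0\prec f_1\prec\cdots$ on a common interval. We call it \emph{Gaussian} if $g=\mathcal N(0,1)$ and $f_n=\mathcal N(\mu_n,1)$ with $0\le\mu_0\le\mu_1\le\cdots$.
\end{definition}

\subsection{Change Point Model}
Under $\P_\nu$ the observations $X_1,X_2,\dots$ are independent, with $X_n\sim g$ for $n<\nu$ and $X_n\sim f_{n-\nu}$ for $n\ge\nu$. Under $\P_\infty$ there is no change. To allow randomization, let $U_1,U_2,\dots$ be i.i.d.\ uniform variables independent of the data. A \emph{rule} is a stopping time $\tau\ge1$ of the filtration $\mathcal F_n=\sigma(X_1,U_1,\dots,X_n,U_n)$.

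\subsection{Problem Formulation}
The delays of Lorden \cite{lorden} and Pollak \cite{pollak} are
\[
\WADD(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad
\CADD(\tau)=\sup_{\nu}\E_\nu[\tau-\nu+1\mid\tau\ge\nu].
\]
The second supremum is over $\nu$ with $\P_\infty(\tau\ge\nu)>0$. We count the observation at time $\nu$ in both, so our Pollak delay exceeds that of \cite{bbm} by one.

Let $V_L(\gamma)$ and $V_P(\gamma)$ be the respective infima over rules with $\E_\infty[\tau]\ge\gamma$. A geometric time independent of the data shows that
\[
1\le V_P(\gamma)\le V_L(\gamma)\le\gamma .
\]
The symbol $V=V(\gamma)$ stands for either value, and every statement about $V$ holds for both. Throughout, $\ell=\log\gamma$.

\section{The Algorithm and Its Inefficiency}

The log-likelihood ratio of $n$ observations for a change at time $k$ is
\[
S_k(n)=\sum_{i=0}^{n-1}\log\frac{f_i(X_{k+i})}{g(X_{k+i})}.
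\]
The EX-CUSUM statistic and rule are
\[
W_t=\max_{1\le k\le t}S_k(t-k+1),\qquad \tau_A=\inf\{t\ge1:W_t>A\}.
\]
If all the $f_n$ are equal, this is the ordinary CUSUM. We also use $N_A=\inf\{n\ge1:S_1(n)>A\}$.

\begin{lemma}\label{lem:basic}
For every model and threshold $A$:
\begin{enumerate}
\item[(a)] $\WADD(\tau_A)=\CADD(\tau_A)=\E_1[\tau_A]\le\min\{\E_1[N_A],\E_\infty[\tau_A]\}$.
\item[(b)] $e^A\le\E_\infty[\tau_A]\le n/\P_\infty(\tau_A\le n)$ for every integer $n\ge1$.
\item[(c)] If $f_0/g$ is strictly increasing, then $A\mapsto\E_\infty[\tau_A]$ takes every value in $(1,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The rule $\tau_A$ stops no later than a fresh copy of itself started at any given time. Starting the copy at $\nu$ gives the equalities in (a). Starting copies on disjoint blocks of length $n$ gives the upper bound in (b). The lower bound in (b) is \cite[Theorem 5.2]{bbm}. Clearly $\tau_A\le N_A$. Also, $\tau_A$ is nonincreasing in each observation, so stochastic dominance gives $\E_1[\tau_A]\le\E_\infty[\tau_A]$.

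For (c), we have $\sup f_n/g\ge\sup f_0/g>1$ for all $n$. Hence $\P_\infty(S_1(n)>A)>0$ for some $n$, and $\E_\infty[\tau_A]<\infty$ by (b). No $S_k(n)$ with $n\geq1$ has atoms, so $\tau_A$ is almost surely continuous at each fixed $A$. By dominated convergence, $\E_\infty[\tau_A]$ is continuous and tends to $1$ as $A\to-\infty$. It tends to infinity as $A\to\infty$ by (b).
\end{proof}

\begin{definition}
A \emph{calibrated pair at level $\gamma$} is a model together with a threshold satisfying $\E_\infty[\tau_A]=\gamma<\infty$. Its \emph{inefficiency} is
\[
\rho=\E_1[\tau_A]/V(\gamma)\ge1.
\]
Let $\rho^*(\gamma)$ be the supremum of $\rho$ over such pairs. A sequence of calibrated pairs has \emph{exponent} $\theta$ if $\gamma\to\infty$, $V\to\infty$ and $\log V/\log\gamma\to\theta$. Let $\bar\rho(\theta)$ be the supremum of $\limsup\rho$ over such sequences. The quantities $\rho^*_G(\gamma)$ and $\bar\rho_G(\theta)$ are defined in the same way using only Gaussian models.
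\end{definition}

\section{Non-Asymptotic Lower Bound on the Performance}\label{sec:lower}

\subsection{Two Classical Tools}
We first recall the step in Lai's lower bound \cite{lai} that turns a detection rule into a test.

\begin{lemma}\label{lem:lai}
If $D>V(\gamma)$ and $m\ge1$ is an integer, there is a rule $T$ with
$\E_1[T]\le D$ and $\P_\infty(T\le m)\le m/\gamma$.
\end{lemma}

\begin{proof}
Take $\tau$ with $\E_\infty[\tau]\ge\gamma$ and $\CADD(\tau)\le D$. Suppose that $\P_\infty(\tau<\nu+m\mid\tau\ge\nu)>m/\gamma$ whenever the left side is defined. Then $m<\gamma$ and $\P_\infty(\tau>jm)\le(1-m/\gamma)^j$, strictly for $j=1$. Summing gives $\E_\infty[\tau]<\gamma$, a contradiction.

So some $\nu$ satisfies the reverse inequality. Simulate a history of length $\nu-1$ from $\P_\infty(\,\cdot\mid\tau\ge\nu)$, append the actual observations, and put $T=\tau-\nu+1$.
\end{proof}

The second tool weakens the post-change law without altering the pre-change law.

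\begin{lemma}\label{lem:blackwell}
If $g\prec f\prec f'$, there is a Markov kernel that maps $g$ to $g$ and $f'$ to $f$.
\end{lemma}

\begin{proof}
Blackwell's theorem for two hypotheses \cite{blackwell} states that such a kernel exists if, at every level, the most powerful test of $g$ against $f'$ has at least the power of the most powerful test of $g$ against $f$. Both tests reject on the same upper tail, and $f'$ gives that tail at least as much mass as $f$ does.
\end{proof}

\subsection{Comparison with the i.i.d.\ Problem}
Let $d_m(\gamma)$ be Lorden's minimax delay when every post-change observation has density $f_m$. Define
\[
\phi_m(d)=\sum_{i=0}^{m+1}\Big(1-\frac1d\Big)^i=d\Big[1-\Big(1-\frac1d\Big)^{m+2}\Big],\qquad d\ge1 .
\]
This function is continuous and strictly increasing, with $\phi_m(1)=1$.

\begin{theorem}\label{thm:lower}
For every model, every $\gamma\ge1$ and every integer $m\ge0$,
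\[
V_L(\gamma)\ge\phi_m\big(d_m(\gamma)\big).
\]
The bound is sharp: for $1<d<\gamma$, the infimum of $V_L(\gamma)$ over models with $d_m(\gamma)=d$ equals $\phi_m(d)$.
\end{theorem}

\begin{proof}
Let $\E_\infty[\tau]\ge\gamma$ and $\WADD(\tau)=D$, and let $d$ satisfy $\phi_m(d)>D$. By the continuity of $\phi_m$, it suffices to show $d_m(\gamma)\le d$. We do this by converting $\tau$ into a rule for the i.i.d.\ problem.

\emph{Step 1: a restart problem.} If $v$ is a function of the history up to time $n+1$, let $Q_jv$ be its average over $X_{n+1}\sim f_j$ and $U_{n+1}$. Put $\chi_n=\mathbf 1\{\tau>n\}$. For all $n\ge0$, define
\[
v_{n,m+1}=d\chi_n,\qquad v_{n,j}=\chi_n\min\{d,\ 1+Q_jv_{n+1,j+1}\},\quad j=m,\dots,0 .
\]
Fix a history with $\tau>n$. Give $T=\tau-n$ its conditional law under $\P_{n+1}$, and put $e_i=\E[T\wedge i]$. Unrolling the recursion and then using $v_{n+i,i}\le d\chi_{n+i}$ gives
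\[
1+Q_0v_{n+1,1}\le e_i+d\,\P(T>i)=e_i+d(e_{i+1}-e_i),\qquad 1\le i\le m+1 .
\]
If the left side exceeds $d$, then $d-e_{i+1}\le(1-1/d)(d-e_i)$ for these $i$. The same inequality holds for $i=0$. It follows that $\E[T]\ge e_{m+2}\ge\phi_m(d)>D$, which can happen only on a null set of histories.

Thus $1+Q_0v_{n+1,1}\le d$ almost surely on $\{\tau>n\}$. Set $y_n=\min_{0\le j\le m+1}v_{n,j}\in[0,d]$. Almost surely on $\{\tau>n\}$,
\begin{equation}\label{eq:super}
y_n=\min_{0\le j\le m}\big(1+Q_jv_{n+1,j+1}\big)\ge1+Q_{J_n}y_{n+1},
\end{equation}
where $J_n$ is the smallest minimizing index.

\emph{Step 2: the new rule.} In the i.i.d.\ problem, build a transformed sequence recursively. Evaluate $J_n$ on the transformed history. Pass observation $n+1$ through the kernel of Lemma~\ref{lem:blackwell} that fixes $g$ and maps $f_m$ to $f_{J_n}$. Apply $\tau$ to the transformed sequence, using separate randomization.

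With no change, the transformed data are i.i.d.\ with density $g$, so the mean time to false alarm is at least $\gamma$. After a change at $\nu$, transformed observation $n+1$ has conditional density $f_{J_n}$. All densities are positive, so the exceptional histories remain null. By \eqref{eq:super}, $y_n+(n\wedge\tau)$ is a supermartingale for $n\ge\nu-1$. The conditional delay is therefore at most $y_{\nu-1}\le d$.

\emph{Step 3: sharpness.} Let $g$ be uniform on $[0,1]$ and let $H=[1-1/\gamma,1]$. Let each $f_n$ be constant on $H$ and on its complement. Give $H$ mass $1/d$ for $n\le m$ and mass $1-\eta>1/d$ for $n>m$. Stopping at the first observation in $H$ meets the false alarm constraint. The delay of this rule tends to $\phi_m(d)$ as $\eta\downarrow0$. The same rule shows $d_m(\gamma)\le d$.

To see that $d_m(\gamma)\ge d$, note that $f_m/g\ge c:=(1-1/d)/(1-1/\gamma)$. Suppose a rule $\tau$ has delay $D<d$ in the i.i.d.\ problem. With $q_n=\P_\infty(\tau\ge n)$, a change of measure gives
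\[
a_\nu:=\sum_{i\ge0}c^iq_{\nu+i}\le\E_\nu[(\tau-\nu+1)^+]\le Dq_\nu .
\]
Since $q_\nu=a_\nu-ca_{\nu+1}$, we get $a_{\nu+1}\le\lambda a_\nu$, where $\lambda=(1-1/D)/c<1-1/\gamma$. Hence
\[
\E_\infty[\tau]=a_1+(1-c)\sum_{\nu\ge2}a_\nu\le\frac{D(1-c\lambda)}{1-\lambda}=\frac1{1-\lambda}<\gamma .
\]
So $d_m(\gamma)=d$.
\end{proof}

The restart calculation in Step 1 is related to that of Luby, Sinclair and Zuckerman \cite{lsz} for randomized algorithms. The likelihood floor argument in Step 3 is the one used by Tajer \cite{tajer} for Pollak's i.i.d.\ problem.

\subsection{A Uniform Guarantee for the Ordinary CUSUM}

\begin{corollary}\label{cor:page}
Let $f_0/g$ be strictly increasing and let $\gamma>1$. Let $C_m$ be the ordinary CUSUM for $g$ against $f_m$, calibrated so that $\E_\infty[C_m]=\gamma$. Then, in the exploding model,
\[
V_L(\gamma)\le\min_{m\ge0}\WADD(C_m)\le\min_{m\ge0}\{m+d_m(\gamma)\}\le3.15\,V_L(\gamma),
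\]
where the first minimum is read as an infimum if it is not attained.
\end{corollary}

\begin{proof}
In an i.i.d.\ problem, a CUSUM rule minimizes Lorden's delay among all rules with at least its mean time to false alarm \cite{moustakides}, \cite[Chapter 6]{ph}. This covers randomized rules, by treating $(X_n,U_n)$ as the observation. So $C_m$ has delay $d_m(\gamma)$ against i.i.d.\ $f_m$.

In the exploding model, the observations from time $\nu+m$ onward dominate $f_m$. Comparison with a copy of $C_m$ started at that time gives $\WADD(C_m)\le m+d_m(\gamma)$. This monotonicity argument is standard in robust detection \cite{uvm,hou}.

Write $L=V_L(\gamma)$ and take $m=\lfloor1.68L\rfloor$. Then
\[
\phi_m(1.47L)\ge1.47L\,(1-e^{-8/7})>L .
\]
Theorem~\ref{thm:lower} gives $d_m(\gamma)<1.47L$, and so $m+d_m(\gamma)\le3.15L$.
\end{proof}

\section{Worst-Case Inefficiency of the EX-CUSUM Algorithm}

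In this section, we show that EX-CUSUM has no constant-factor guarantee. We first bound its delay for an arbitrary model, and then construct models that attain the bound.

\subsection{An Upper Bound for Every Exploding Process}
A rule with delay $D$ must collect about $\log(\gamma/D)$ units of log-likelihood ratio in mean time $D$. The likelihood ratio order allows this to be repeated at every later age of the signal.

\begin{theorem}\label{thm:upper}
Consider a calibrated pair at level $\gamma$. Let $D>V(\gamma)$, $u\ge6$ and $b=\log\big(\gamma/(Du^2)\big)$, and suppose $e^b\ge u+1$. Then
\[
\E_1[\tau_A]\le\frac{D}{1-5/u}\Big(\Big\lfloor\frac{\ell}{b}\Big\rfloor+1\Big).
\]
\end{theorem}

\begin{proof}
Take $T$ from Lemma~\ref{lem:lai} with $m=\lfloor uD\rfloor$. Then
\[
\P_1(T>m)\le\frac{D}{m+1}\le\frac1u,\qquad \P_\infty(T\le m)\le\frac{e^{-b}}u .
\]
Define times $0=\sigma_0<\sigma_1<\cdots$ as follows. Given $\sigma_{j-1}=t$, pass each $X_{t+i}$, $i\ge1$, through a kernel that fixes $g$ and maps $f_{t+i-1}$ to $f_{i-1}$. Run a fresh copy $T_j$ of $T$ on the result, and put $\sigma_j=t+(T_j\wedge m)$. Let $\mathcal G_j$ contain the observations and randomization of the first $j$ blocks. Under each of $\P_1$ and $\P_\infty$, the conditional law of $T_j$ given $\mathcal G_{j-1}$ is the law of $T$.

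The increment $\Delta_j=S_1(\sigma_j)-S_1(\sigma_{j-1})$ is the conditional log-likelihood ratio of block $j$. Hence, for $H\in\mathcal G_j$,
\[
\P_1(H,\ \Delta_j<x\mid\mathcal G_{j-1})\le e^x\,\P_\infty(H\mid\mathcal G_{j-1}).
\]
Taking $H=\{T_j\le m\}$, and then the sure event, we obtain
\[
\P_1(\Delta_j<b\mid\mathcal G_{j-1})\le\frac2u,\qquad
\P_1(\Delta_j<-ib\mid\mathcal G_{j-1})\le e^{-ib},\quad i\ge1 .
\]
The integer $\xi_j=\min\{1,\lfloor\Delta_j/b\rfloor\}$ satisfies $b\xi_j\le\Delta_j$ and
\[
\E_1[\xi_j\mid\mathcal G_{j-1}]=1-\sum_{i\ge0}\P_1\big(\Delta_j<(1-i)b\mid\mathcal G_{j-1}\big)
\ge1-\frac4u-\frac1{e^b-1}\ge1-\frac5u .
\]
Let $p=\lfloor\ell/b\rfloor+1$, and let $J$ be the first $j$ with $\xi_1+\dots+\xi_j\ge p$. There is no overshoot, since the $\xi_j$ are integers no larger than $1$. Optional stopping at $J\wedge n$ and monotone convergence give $\E_1[J]\le p/(1-5/u)$.

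By Lemma~\ref{lem:basic}(b), $S_1(\sigma_J)\ge pb>\ell\ge A$. Thus $\tau_A\le\sigma_J$. Each block has conditional mean length at most $D$, so $\E_1[\sigma_J]\le D\,\E_1[J]$.
\end{proof}

Put $R=\gamma/V$. Along any sequence of calibrated pairs with $R\to\infty$, we may take $D=(1+1/\ell)V$ and $u=\log R$. Then $b\sim\log R$, and therefore
\begin{equation}\label{eq:upper}
\rho\le(1+o(1))\Big(\Big\lfloor(1+o(1))\frac{\ell}{\log R}\Big\rfloor+1\Big).
\end{equation}
For every calibrated pair, Lemma~\ref{lem:basic}(a) also gives
\begin{equation}\label{eq:trivial}
\rho\le R .
\end{equation}

\subsection{A Two-Stage Process That Attains the Bound}
In the next construction, the distant object is visible only through rare large readings, which we call spikes. Put $\varepsilon_\gamma=5/\sqrt{\log\ell}$.

\begin{theorem}\label{thm:spike}
Let $\gamma\to\infty$, and let $D=D(\gamma)$ satisfy $\ell\le D\le\gamma/\ell$. For large $\gamma$ there is a model with two post-change densities, bounded continuous log-likelihood ratios and strictly increasing $f_0/g$, such that $V_L(\gamma)\le D$ and every threshold with $\E_\infty[\tau_A]\ge\gamma$ satisfies
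\[
\E_1[\tau_A]\ge(1-o(1))\,pD,\qquad p=\Big\lfloor\frac{(1-\varepsilon_\gamma)\ell}{\log(2\gamma/D)}\Big\rfloor+1 .
\]
\end{theorem}

\begin{proof}
\emph{The model.} Let $g$ be uniform on $[0,1]$. A spike is an observation in $H=[1-1/\gamma,1]$. Choose a continuous, strictly increasing density $f$ with
\[
\int_Hf=\frac1D,\qquad 1-\frac2D\le f\le\frac{2\gamma}D\ \text{ on }[0,1],\qquad f\le1\ \text{ outside }H .
\]
Such a density exists. Its mean outside $H$ must be $(1-1/D)/(1-1/\gamma)\in(1-1/D,1)$, so we can take it linear with a small positive slope there and linear on $H$.

Let $\psi$ be continuous, positive and nondecreasing, with $\psi=1$ on $[1/2,1]$ and $\int_0^{1/2}\psi\le1/D$. Put $\tilde f=f\psi/\int f\psi$. Then $f\prec\tilde f$ and $\int f\psi\le1/2+2/D$. For $D\ge4$ it follows that
\begin{equation}\label{eq:floors}
f\ge e^{-4/D}\ \text{ on }[0,1],\qquad \tilde f\ge2e^{-8/D}\ \text{ on }[1/2,1].
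\end{equation}
Set $M=\lfloor D\ell/\sqrt{\log\ell}\rfloor$, which is at most $\gamma/2$ for large $\gamma$. Take $f_n=f$ for $n<M$ and $f_n=\tilde f$ for $n\ge M$.

The rule that stops at the first spike has mean time to false alarm $\gamma$. After the change, each observation is a spike with probability at least $1/D$. Hence $V_L(\gamma)\le D$.

\emph{The threshold.} Let $q=\lfloor\log_2\gamma\rfloor-2\le2D$. Suppose that $q$ consecutive observations, starting at a time $j>M$, all exceed $1/2$. By \eqref{eq:floors}, for large $\gamma$,
\[
S_{j-M}(M+q)\ge q\log2-\frac{8q}D-\frac{4M}D\ge\ell-19-\frac{4\ell}{\sqrt{\log\ell}}>(1-\varepsilon_\gamma)\ell .
\]
Under $\P_\infty$, the first such run is completed at mean time $M+2^{q+1}-2<\gamma$. So $\E_\infty[\tau_A]\ge\gamma$ forces $A\ge(1-\varepsilon_\gamma)\ell$.

\emph{The delay.} Up to time $M$, the statistic uses only $f$. It is therefore at most $\log(2\gamma/D)$ times the number of spikes so far, and an alarm by time $M$ requires at least $p$ spikes. Let $G$ be the time of the $p$th success in Bernoulli$(1/D)$ trials. Then $\E[G]=pD$ and $\E[G^2]\le2p^2D^2$. Since $(x-M)^+\le x^2/(4M)$,
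\[
\E_1[\tau_A]\ge\E[G\wedge M]\ge pD\Big(1-\frac{pD}{2M}\Big).
\]
Finally, $p\le\ell/\log\ell+1$, so $pD/M\to0$.
\end{proof}

\subsection{The Exact Worst Case}
We now combine the two bounds.

\begin{theorem}\label{thm:main}
For both Lorden's and Pollak's criteria,
\[
\rho^*(\gamma)\sim\frac{\log\gamma}{\log\log\gamma}\quad(\gamma\to\infty),\qquad\qquad
\bar\rho(\theta)=\Big\lfloor\frac1{1-\theta}\Big\rfloor+1\quad(0\le\theta<1).
\]
\end{theorem}

\begin{proof}
Consider any sequence of calibrated pairs with $\gamma\to\infty$. When $R\le\ell/\log\ell$, use \eqref{eq:trivial}. Otherwise $\log R\ge(1-o(1))\log\ell$, and \eqref{eq:upper} applies. In both cases
\begin{equation}\label{eq:global}
\rho\le(1+o(1))\,\ell/\log\ell .
\end{equation}
If the sequence has exponent $\theta<1$, then $\ell/\log R\to1/(1-\theta)$. The floor function is upper semicontinuous, so \eqref{eq:upper} gives the stated upper bound on $\bar\rho(\theta)$.

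The models of Theorem~\ref{thm:spike} can be calibrated at level $\gamma$ by Lemma~\ref{lem:basic}(c). The choice $D=\gamma/\ell$ gives $p\sim\ell/\log\ell$, which proves the first claim.

For the second, define $D$ by $\log(2\gamma/D)=(1-\theta)(1-\varepsilon_\gamma)\ell$. Then $\ell\le D\le\gamma/\ell$ for large $\gamma$, and $p=\lfloor1/(1-\theta)\rfloor+1$. Moreover, $\log D/\ell\to\theta$ and $D/\ell\to\infty$. By \eqref{eq:global}, eventually $D/\ell\le V\le D$. So the sequence has exponent $\theta$, and $\liminf\rho\ge p$.
\end{proof}

\section{Gaussian Example}

In this section, we show that the loss also occurs in the Gaussian family of \cite[Section 5.6]{bbm}, and we find the sharp constants there. For $0\le\theta\le1$ put
\[
s=1-\theta,\qquad \kappa=\frac{1+\sqrt{1-\theta^2}}2 .
\]
From $\sqrt\kappa=(\sqrt{1+\theta}+\sqrt{1-\theta})/2$ we obtain
\begin{equation}\label{eq:kappa}
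\kappa\ge s,\qquad \kappa+(\sqrt\kappa-\sqrt s)^2=1,\qquad 2\sqrt{\kappa s}-\kappa+\theta=\kappa .
\end{equation}
The level $\kappa\ell$ arises as a Gaussian maximum over two time scales. The calculation resembles that for the two-level random energy model \cite{derrida}.

\subsection{A Signal with Two Levels}

\begin{theorem}\label{thm:gausslow}
Fix $0<\theta\le1$. Put $M=\lfloor\gamma^\theta/20\rfloor$ and $\mu=\sqrt{2\kappa\ell/M}$. Let $\mu_n=\mu$ for $n<M$ and $\mu_n=1$ for $n\ge M$. As $\gamma\to\infty$, every threshold with $\E_\infty[\tau_A]\ge\gamma$ satisfies
\[
\E_1[\tau_A]\ge(1-o(1))M,\qquad\text{whereas}\qquad
V_L(\gamma)\le(1+o(1))\,\frac{s\ell+\log\ell}{\kappa\ell}\,M .
\]
\end{theorem}

\begin{proof}
Since $\mu\to0$, this is an exploding model for large $\gamma$.

\emph{The threshold.} Let $h=\lfloor M/\ell\rfloor$ and $q=\lceil2\theta\ell\rceil$. For $1\le k\le h$, write $S_k(M+q)=Z+Y_k+B_k-\kappa\ell$, where
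\[
Z=\mu\sum_{i=h+1}^MX_i,\qquad
Y_k=\mu\sum_{i=k}^hX_i+\mu\sum_{i=M+1}^{M+k-1}X_i,\qquad
B_k=\sum_{i=M+k}^{M+k+q-1}X_i-\frac q2 .
\]
We work under $\P_\infty$. Since $\mu^2h\le2$, Kolmogorov's inequality shows that $\max_k|Y_k|\le\sqrt\ell$ with probability tending to one. The variables $B_1,B_{1+q},B_{1+2q},\dots$ are independent $\mathcal N(-q/2,q)$, and there are $\gamma^{\theta-o(1)}$ of them. With probability tending to one, their maximum is at least
\[
(1-o(1))\sqrt{2q\theta\ell}-q/2=(\theta-o(1))\ell .
\]
The variable $Z$ is independent of all the $Y_k$ and $B_k$, and has variance $(2\kappa-o(1))\ell$. The level that it exceeds with probability $\gamma^{-s}/2$ is $(2\sqrt{\kappa s}+o(1))\ell$.

By \eqref{eq:kappa}, there is thus a level $(\kappa-o(1))\ell$ that the statistic exceeds by time $2M$ with probability at least $\gamma^{-s}/4$. At this threshold, Lemma~\ref{lem:basic}(b) bounds the mean time to false alarm by $8M\gamma^s<\gamma$. Hence $A\ge(\kappa-o(1))\ell$.

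\emph{The delay.} Under $\P_1$, for $t\le M$,
\[
W_t\le\kappa\ell\,\frac tM+2\max_{n\le M}\Big|\mu\sum_{i=1}^n(X_i-\mu)\Big| .
\]
The last term is of order $\sqrt\ell$ in probability. So $\P_1(\tau_A\le(1-\varepsilon)M)\to0$ for every $\varepsilon>0$.

\emph{A faster rule.} Put $I=\mu^2/2=\kappa\ell/M$, $w=\lceil1/I\rceil$, and
\[
a=\log(6\gamma I)=s\ell+\log\ell+O(1),\qquad n=\lceil(1+\varepsilon)a/I\rceil .
\]
For $k=1,1+w,1+2w,\dots$, stop at time $k+n-1$ if $\sum_{i=k}^{k+n-1}(\mu X_i-I)>a$.

Under $\P_\infty$, each test stops with probability at most $e^{-a}$. The probability of stopping by time $2\gamma$ is at most $(2\gamma I+1)e^{-a}\le1/2$, so the false alarm constraint holds. After the change, every block of $n+w$ observations contains a complete test window. All means are at least $\mu$ and $a\to\infty$, so this test stops with probability $1-o(1)$, independently of the earlier blocks. Lorden's delay is therefore at most $(1+o(1))(n+w)=(1+\varepsilon+o(1))a/I$. Let $\varepsilon\downarrow0$.
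\end{proof}

\subsection{No Gaussian Signal Is Worse}

\begin{theorem}\label{thm:gaussup}
Along any sequence of Gaussian calibrated pairs with exponent $\theta\in[0,1]$ and $r:=\log(\gamma/V)\to\infty$,
\[
\rho\le(1+o(1))\,\kappa\ell/r .
\]
\end{theorem}

\begin{proof}
Let $K(n)=\frac12\sum_{i<n}\mu_i^2$. Then $K(n)/n$ is nondecreasing, and $S_1(n)\sim\mathcal N(K(n),2K(n))$ under $\P_1$. For fixed $c>1$ and $a\to\infty$, we have
\begin{equation}\label{eq:passage}
A\le a\ \text{ and }\ K(n)\ge ca\quad\Longrightarrow\quad\E_1[\tau_A]\le(1+o(1))n .
\end{equation}
Indeed, $\P_1(N_A>jn)\le\P_1(S_1(jn)\le a)\le\exp\{-(1-1/c)^2ja/4\}$ for $j\ge1$, and these bounds sum to $o(1)$.

\emph{Step 1: growth of the information.} Fix $0<\varepsilon<1/2$. Apply Lemma~\ref{lem:lai} with $D=(1+\varepsilon/2)V$ and $m=\lfloor(1+\varepsilon)V\rfloor$. The event $\{T\le m\}$ has probability at least $\varepsilon/3$ under $\P_1$ and at most $2e^{-r}$ under $\P_\infty$. With $\Phi$ the standard normal distribution function, the Neyman--Pearson lemma gives
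\[
\sqrt{2K(m)}\ge\Phi^{-1}(\varepsilon/3)-\Phi^{-1}(2e^{-r})=(1-o(1))\sqrt{2r}.
\]
Put
\[
M=\lceil(1+\varepsilon)^3V\kappa\ell/r\rceil,\qquad M'=\lceil(1+\varepsilon)M\rceil .
\]
Since $r/\ell\to s\le\kappa$, eventually $M\ge m\ge V$ and
\[
K(M)\ge(M/m)K(m)\ge(1+\varepsilon)\kappa\ell .
\]
As $\varepsilon$ is arbitrary, it suffices to show $\E_1[\tau_A]\le(1+o(1))M'$.

If $K(M')\ge2\ell$, this follows from \eqref{eq:passage} and $A\le\ell$. We may therefore assume $K(M')<2\ell$. Since $K(M')\ge(M'-M)\mu_M^2/2$, we then have
\begin{equation}\label{eq:faint}
\mu_M^2\le\frac{4\ell}{\varepsilon M}.
\end{equation}
Set $a=(1+\varepsilon/2)\kappa\ell$. We will show that $\P_\infty(\tau_a\le2\gamma)\to0$. This gives $\E_\infty[\tau_a]>\gamma$, hence $A<a$, and \eqref{eq:passage} with $n=M$ then completes the proof.

Let $n_0\le M$ be the first index with $K(n_0)\ge\kappa\ell$. By \eqref{eq:faint} and $M\to\infty$, we have $K(n_0)=(\kappa+o(1))\ell$.

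\emph{Step 2: candidates of age at most $n_0$.} For $k\le2\gamma$ and $0\le n\le n_0$, put $G(k,n)=\sum_{i<n}\mu_iX_{k+i}$. Under $\P_\infty$ this variable is $\mathcal N(0,2K(n))$.

Fix $\eta>0$, and let $\delta=\varepsilon\eta^2/72$ and $h=\lceil\delta M\rceil$. Round $k$ down to $k'\in1+h\mathbb Z$ and $n$ down to $n'\in h\mathbb Z$. Each index moves by less than $\delta M$.

The coefficient sequence of $G(k,n)$ is unimodal, with values in $[0,\mu_M]$. A unit shift changes it by at most $2\mu_M$ in the $1$-norm, and removing one term changes it by at most $\mu_M$. Therefore
\[
\operatorname{Var}\big(G(k,n)-G(k',n')\big)\le3\delta M\mu_M^2\le\eta^2\ell/6 .
\]
Each such difference exceeds $\eta\ell$ with probability at most $\gamma^{-3}$. There are $O(\gamma M)=O(\gamma^2\ell)$ pairs $(k,n)$.

There are only $O(e^r)$ rounded pairs, because $M\ge V$. At each of them, $G(k',n')$ exceeds $2\sqrt{K(n')(s+\eta)\ell}$ with probability at most $e^{-(s+\eta)\ell}$. Two union bounds show that, with probability tending to one,
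\[
S_k(n)\le2\sqrt{K(n)(s+\eta)\ell}-K(n)+\eta\ell\qquad\text{for all }k\le2\gamma,\ n\le n_0 .
\]
Let $\eta\to0$ sufficiently slowly, and use $2\sqrt{xy}-x\le y$. With probability tending to one, for all these $k$ and $n$,
\begin{equation}\label{eq:young}
S_k(n)\le(s+o(1))\ell<a,\qquad S_k(n_0)\le z,
\end{equation}
where $z=(2\sqrt{\kappa s}-\kappa+o(1))\ell$ is deterministic.

\emph{Step 3: older candidates.} For each $k$, the process $e^{S_k(n)}$ is a $\P_\infty$-martingale. Its maximal inequality, applied from time $n_0$, gives
\begin{align*}
\P_\infty\Big(S_k(n_0)\le z,\ \sup_{n\ge n_0}S_k(n)>a\Big)
&\le e^{-a}\,\E_\infty\big[e^{S_k(n_0)};\,S_k(n_0)\le z\big]\\
&=e^{-a}\,\P_1\big(S_1(n_0)\le z\big)\\
&\le\exp\Big\{-a-\frac{\big((K(n_0)-z)^+\big)^2}{4K(n_0)}\Big\}\\
&=\exp\big\{-a-\big((\sqrt\kappa-\sqrt s)^2+o(1)\big)\ell\big\}.
\end{align*}
By \eqref{eq:kappa}, the last expression is $\gamma^{-1-\varepsilon\kappa/2+o(1)}$. Its sum over $k\le2\gamma$ tends to zero. Together with \eqref{eq:young}, this proves $\P_\infty(\tau_a\le2\gamma)\to0$.
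\end{proof}

\begin{theorem}\label{thm:gauss}
For both Lorden's and Pollak's criteria,
\[
\rho^*_G(\gamma)\sim\frac{\log\gamma}{2\log\log\gamma}\quad(\gamma\to\infty),\qquad\qquad
\bar\rho_G(\theta)=\frac{1+\sqrt{1-\theta^2}}{2(1-\theta)}\quad(0\le\theta<1).
\]
The lower bounds are attained by mean sequences that take at most two values, both in $(0,1]$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:gaussup} gives $\bar\rho_G(\theta)\le\kappa/s$. At $\theta=0$ this bound is $1$, and the fixed model $\mu_n\equiv1$ supplies a sequence with exponent $0$.

For $0<\theta\le1$, calibrate the models of Theorem~\ref{thm:gausslow} using Lemma~\ref{lem:basic}(c). They satisfy
\[
\rho\ge(1-o(1))\frac{\kappa\ell}{s\ell+\log\ell}.
\]
By \eqref{eq:global}, eventually $M/\ell\le V\le2M$, so they have exponent $\theta$. This proves the formula for $\bar\rho_G$. The choice $\theta=1$ gives the lower bound on $\rho^*_G$.

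For the upper bound on $\rho_G^*$, take any sequence of Gaussian calibrated pairs with $\gamma\to\infty$. By \eqref{eq:trivial}, we may assume $R>\ell/(2\log\ell)$. Pass to a subsequence along which $\log V/\ell$ converges. If the limit is below $1$, then $\rho$ is bounded by \eqref{eq:upper}. If it is $1$, Theorem~\ref{thm:gaussup} applies with $\kappa=1/2$ and $r\ge(1-o(1))\log\ell$.
\end{proof}

\subsection{One Fixed Signal in Continuous Time}\label{sec:ct}
In discrete time, at most one candidate change point enters the strong stage in each unit of time. In continuous time there is no such limit, and the construction can be repeated within a single signal.

Let $dX_t=\mu(t-\nu)\mathbf 1\{t\ge\nu\}\,dt+dB_t$, where $B$ is a standard Brownian motion and $\nu\ge0$. Define
\[
S_k(v)=\int_0^v\mu(w)\,dX_{k+w}-\frac12\int_0^v\mu(w)^2\,dw,\qquad
\tau_A=\inf\Big\{t:\max_{0\le k\le t}S_k(t-k)>A\Big\}.
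\]
We take $\mu$ equal to a constant $\mu_j$ on each interval $[j,j+1)$. Then $S_k(v)$ is jointly continuous in $(k,v)$. As in Lemma~\ref{lem:basic}(a), both worst-case delays of $\tau_A$ equal $\E_0[\tau_A]$.

\begin{theorem}\label{thm:ct}
There is a sequence $0<\mu_0<\mu_1<\cdots$ such that, for every $\gamma\ge7$ and every threshold $A$,
\[
\E_\infty[\tau_A]\ge\gamma\quad\Longrightarrow\quad\E_0[\tau_A]\ge\gamma-5 .
\]
For this signal, Lorden's minimax delay is $o(\log\gamma)$.
\end{theorem}

\begin{proof}
Take $\mu_0=1$ and $\mu_1=2$. Let $j\ge2$, and suppose $\mu_0,\dots,\mu_{j-1}$ have been chosen. They determine the $\P_0$-law of the statistic up to time $j$, and its maximum over that period is finite. Choose $A_j$ with $\P_0(\tau_{A_j}\ge j)\ge1-1/j$. Then $\E_0[\tau_{A_j}]\ge j-1$.

Under $\P_\infty$, the variable $\min_{0\le k\le1}S_k(j)$ is finite and does not depend on $\mu_j$. If $\mu_j=\sqrt n$, the increments
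\[
S_k(j+1/n)-S_k(j),\qquad k=0,\tfrac1n,\dots,\tfrac{n-1}n,
\]
are independent $\mathcal N(-1/2,1)$ variables. Their maximum tends to infinity in probability as $n\to\infty$. We can therefore choose $\mu_j>\mu_{j-1}+1$ with $\P_\infty(\tau_{A_j}\le j+1)\ge1-1/j$. Later choices affect neither probability.

The block argument of Lemma~\ref{lem:basic}(b) gives
\[
\E_\infty[\tau_{A_j}]\le\frac{j(j+1)}{j-1}<j+3,\qquad j\ge4 .
\]
For $\gamma\ge7$, take $j=\lfloor\gamma\rfloor-3$. If $\E_\infty[\tau_A]\ge\gamma$, then $A>A_j$, and so $\E_0[\tau_A]\ge j-1\ge\gamma-5$.

For the last claim, fix $j$ and divide time into blocks of length $n=\lceil4\ell/\mu_j^2\rceil$. Stop at the end of the first block whose log-likelihood ratio for the constant drift $\mu_j$ exceeds $\ell$. The mean time to false alarm is at least $n\gamma$. Each block that starts after time $\nu+j$ triggers an alarm with probability $1-o(1)$. Lorden's delay is thus at most $j+(2+o(1))n=(8/\mu_j^2+o(1))\ell$. Let $j\to\infty$.
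\end{proof}

\section{Conclusions}
We determined how much EX-CUSUM can lose when the signal is not held fixed as the false alarm constraint grows. Its worst inefficiency is asymptotic to $\log\gamma/\log\log\gamma$, and to half of this for Gaussian signals. It is bounded when the minimax delay is a fixed power $\gamma^\theta$ with $\theta<1$, and we found the exact bounds. These statements are asymptotic, and we make no numerical claim at moderate $\gamma$.

For strictly increasing likelihood ratios, an ordinary CUSUM tuned to a single age of the signal has a uniform guarantee under Lorden's criterion. Although Theorem~\ref{thm:lower} is sharp for each $m$, we do not claim that the resulting factor $3.15$ is the best possible. Finding that factor remains open.

\end{document}
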